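# Optimal Rates for Quadratic Functionals in Gaussian White Noise by the Second Derivative Test

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let a function $f$ be observed through $dY(t)=f(t)\,dt+\sigma\,dW(t)$, and let its Fourier coefficients satisfy $|x_j|\le j^{-p}$. Fan (1988) showed that the minimax mean squared error for $\sum j^qx_j^2$ has order $\sigma^2$ when $p\ge q+3/4$, and order $\sigma^{4-4(2q+1)/(4p-1)}$ when $(q+1)/2<p<q+3/4$. We prove this without priors, tests or limit theorems. We add a quadratic penalty to the bias of an arbitrary estimator and minimize over the hyperrectangle. At the minimum point, each coordinate on the boundary forces bias, and each remaining coordinate forces variance. This one observation gives both rates. It improves Fan's constant throughout the slow range, and for $p>q+3/4$ it extends his asymptotic minimaxity result from $q=0$ to every $q$.

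*Key Words and Phrases:* Quadratic functionals, Hyperrectangles, Minimax lower bounds, Bessel's inequality, Penalized bias.

## 1. Introduction

Consider the white noise model $dY(t)=f(t)\,dt+\sigma\,dW(t)$ on $[0,1]$. In an orthonormal basis it becomes

$$y_j=x_j+\sigma z_j\qquad(j=1,2,\dots),\tag{1.1}$$

where the $x_j$ are the coefficients of $f$ and the $z_j$ are independent $N(0,1)$ variables. The functional and the constraint are

$$Q(x)=\sum_j\lambda_jx_j^2,\qquad \Sigma=\{x:|x_j|\le A_j\text{ for all }j\},\tag{1.2}$$

with $\lambda_j,A_j\ge0$ and $\sum\lambda_jA_j^2<\infty$. Write

$$R(\sigma)=\inf_T\sup_{x\in\Sigma}E_x(T-Q(x))^2,\qquad V=4\sum_j\lambda_j^2A_j^2\le\infty .$$

The *power case* is $\lambda_j=j^q$, $A_j=j^{-p}$, with $q>-1/2$ and $p>(q+1)/2$. In that case put

$$s=2q+1,\qquad d=2p-q-1,\qquad \gamma=\frac{2d}{s+2d}=1-\frac{2q+1}{4p-1},\qquad K=\frac{d^{\gamma-2}}{1-\gamma}.$$

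The main theorem of Fan (1988), published in Fan (1991), describes the power case as $\sigma\to0$. We prove it in the following form. A truncation estimator has maximum risk

$$\bar R(\sigma)\sim\begin{cases}K\sigma^{4\gamma},&p<q+3/4,\\ (K+V)\sigma^2,&p=q+3/4,\\ V\sigma^2,&p>q+3/4,\end{cases}\tag{1.3}$$

and the minimax risk satisfies

$$\liminf_{\sigma\to0}\frac{R(\sigma)}{\sigma^{4\gamma}}\ge\frac K{16},\qquad \liminf_{\sigma\to0}\frac{R(\sigma)}{\sigma^2}\ge V.\tag{1.4}$$

Thus the estimator always has the optimal rate, and it is asymptotically minimax when $p>q+3/4$. Section 4 shows that (1.4) implies Fan's two asymptotic lower bounds, constants included.

The problem goes back to Ibragimov, Nemirovskii and Khas'minskii (1986), and to Bickel and Ritov (1988) for densities. Fan treats the two regimes by unrelated methods. For the slow rate he tests the origin against a random vertex of an inscribed cube, using central limit theorems under both hypotheses. For the rate $\sigma^2$ he passes to a line segment and analyzes Bayes estimators of a squared normal mean. Donoho and Nussbaum (1990) also work through rectangular subproblems.

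The shortest route we know in the later literature keeps this division. One tunes a cube, puts random signs on its coordinates, and bounds the $\chi^2$ divergence of the resulting mixture. That bound is converted into a risk bound by a testing lemma or by the constrained risk inequality of Brown and Low (1996). For this method see Ingster and Suslina (2003), Cai and Low (2006), and Collier, Comminges and Tsybakov (2017). The regular regime then needs a second argument, and its exact constant comes from the information bound (Cai and Low (2005), Section 3.1), proved for example by the van Trees inequality (Gill and Levit (1995)).

Our proof costs about as much as that last step alone, and it makes the cube, the mixture, the divergence and the conversion unnecessary. Its tools are Bessel's inequality and the conditions $F'=0$, $F''\ge0$ at an interior minimum. The lower bound comes out as the same bias-plus-variance expression as the upper bound.

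The ingredients are old. The variance bound is that of Bhattacharyya (1946). Minimax bounds were drawn from an information inequality and the bias function by Hodges and Lehmann (1951) and Brown and Low (1991), whose work is the closest in spirit. Hashimoto and Koike (2013) give a second order version for the Bayes risk of a scalar parameter. Reading off derivatives at a penalized extremum is a standard device for viscosity solutions (Crandall, Ishii and Lions (1992)). What appears to be new is to use this device on the bias, so that the minimum point itself selects the truncation estimator with which a given estimator is compared.

**Contents of Paper:** Section 2 contains the usual computation of the upper bound. Section 3 gives the minimum point argument, and Section 4 applies it twice to obtain (1.4). Section 5, which the main theorem does not use, recovers Fan's statements for other losses. The remaining short verifications are in Section 6.

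## 2. Truncation estimators

For a finite set $S$ of indices, let $T_S=\sum_{j\in S}\lambda_j(y_j^2-\sigma^2)$. The variable $y_j^2-\sigma^2$ has mean $x_j^2$ and variance $2\sigma^4+4\sigma^2x_j^2$. Hence the squared bias and the variance of $T_S$ are both largest at $x=(A_j)$, and

$$\sup_{x\in\Sigma}E_x(T_S-Q(x))^2=U(S)+4\sigma^2\sum_{j\in S}\lambda_j^2A_j^2,\tag{2.1}$$

where

$$U(S)=\Big(\sum_{j\notin S}\lambda_jA_j^2\Big)^2+2\sigma^4\sum_{j\in S}\lambda_j^2 .\tag{2.2}$$

In the power case we use Fan's cutoff. Let $\mu=(d\sigma^4)^{-1/(s+2d)}$, $m=\lfloor\mu\rfloor$ and $S_m=\{1,\dots,m\}$. Comparing sums with integrals gives

$$U(S_m)\sim\frac{\mu^{-2d}}{d^2}+\frac{2\sigma^4\mu^s}{s}=K\sigma^{4\gamma}.\tag{2.3}$$

**Case I:** $p<q+3/4$. Put $\delta=2(q+3/4-p)>0$. Then $\sigma^{2-4\gamma}$ has order $m^{-\delta}$, and $\lambda_j^2A_j^2=j^{\delta-3/2}$. The last term of (2.1), divided by $\sigma^{4\gamma}$, therefore has order $\sum_{j\le m}(j/m)^\delta j^{-3/2}$. This tends to $0$ by dominated convergence.

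**Case II:** $p\ge q+3/4$. Now $V<\infty$, and the last term of (2.1) is asymptotic to $V\sigma^2$. Also $4\gamma\ge2$, with equality exactly when $p=q+3/4$.

Together the two cases give

**Theorem 1:** *In the power case, the maximum risk $\bar R(\sigma)$ of $T_{S_m}$ satisfies (1.3).*

**Remark:** At $p=q+3/4$, formula (2.15) of Fan (1988) omits the term $V\sigma^2$. At this boundary $T_{S_m}$ is not asymptotically minimax. Adding the constant $\frac12\sum_{j>m}\lambda_jA_j^2$ keeps the variance and divides the largest squared bias, which has order $\sigma^2$, by four. The correct range for $q=0$ is thus $p>3/4$, as in his Example 1, and not $p\ge3/4$, as in his abstract.

## 3. Minimum point of the penalized bias

Let $T$ be any estimator whose maximum risk $r^2$ on $\Sigma$ is finite. Fix $n$ and consider the compact box

$$\Sigma_n=\{x\in\Sigma:x_j=0\text{ for }j>n\}\subset\mathbb R^n .$$

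Put $g(x)=E_xT$ and $b(x)=g(x)-Q(x)$, so that

$$b(x)^2+\operatorname{Var}_xT\le r^2\qquad(x\in\Sigma_n).\tag{3.1}$$

Bessel's inequality gives the following bound (see Section 6).

**Lemma 3.1:** *The function $g$ is smooth on $\mathbb R^n$, and for $x\in\Sigma_n$,*

$$\operatorname{Var}_xT\ge\sum_{j\le n}\Big[\sigma^2\big(\partial_jg(x)\big)^2+\frac{\sigma^4}2\big(\partial_j^2g(x)\big)^2\Big].$$

Choose a center $a\in\Sigma_n$, and let $x$ minimize

$$F(u)=b(u)+\tfrac12Q(u-a)$$

over $u\in\Sigma_n$. Let $S=\{j\le n:|x_j|<A_j\}$. For $j\in S$ the coordinate $x_j$ can move in both directions, so $\partial_jF(x)=0$ and $\partial_j^2F(x)\ge0$. In terms of $g$,

$$\partial_jg(x)=\lambda_j(x_j+a_j),\qquad\partial_j^2g(x)\ge\lambda_j\qquad(j\in S).$$

Insert these in Lemma 3.1, and note also that $F(x)\le F(a)=b(a)$. We have proved

**Lemma 3.2:** *For each $a\in\Sigma_n$ there is an $x\in\Sigma_n$ such that, with $S=\{j\le n:|x_j|<A_j\}$,*

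$$Q(x-a)\le2\big(b(a)-b(x)\big),\tag{3.2}$$

$$\sum_{j\in S}\lambda_j^2\Big[\sigma^2(x_j+a_j)^2+\frac{\sigma^4}2\Big]\le\operatorname{Var}_xT.\tag{3.3}$$

## 4. Lower bounds from the origin and from a vertex

First take $a=0$. Every $j\le n$ outside $S$ has $x_j^2=A_j^2$. So (3.2), (3.3) and (3.1) give

$$\Big(\sum_{j\le n,\ j\notin S}\lambda_jA_j^2\Big)^2+2\sigma^4\sum_{j\in S}\lambda_j^2\ \le\ 8b(0)^2+8b(x)^2+4\operatorname{Var}_xT\ \le\ 16r^2.\tag{4.1}$$

By the triangle inequality, $\sqrt{U(S)}\le4r+\sum_{j>n}\lambda_jA_j^2$. Letting $n\to\infty$, we obtain

**Theorem 2:** *For every problem (1.2) and every $\sigma>0$,*

$$R(\sigma)\ge\frac1{16}\inf_{S\text{ finite}}U(S).$$

In the power case no set does asymptotically better than $S_m$, as a termwise comparison in Section 6 shows. This gives the first half of (1.4).

**Corollary 4.1:** *In the power case, $R(\sigma)\ge(K/16+o(1))\,\sigma^{4\gamma}$.*

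Next put the center near a vertex: $a_j=\theta A_j$ for $j\le n$, with $n$ and $0<\theta<1$ fixed. For each $\sigma$ choose an estimator with $r^2\le R(\sigma)+\sigma^3$. Formula (2.1), applied to large fixed sets, shows that $r\to0$ as $\sigma\to0$. By (3.2),

$$Q(x-a)\le4r\to0 .$$

Thus for each $j\le n$ with $\lambda_jA_j>0$ we have $x_j\to a_j$, and eventually $j\in S$. Now (3.3) gives

$$\liminf_{\sigma\to0}\frac{r^2}{\sigma^2}\ge4\theta^2\sum_{j\le n}\lambda_j^2A_j^2 .$$

Letting $\theta\to1$ and $n\to\infty$, we obtain

**Theorem 3:** *For every problem (1.2), $\liminf_{\sigma\to0}R(\sigma)/\sigma^2\ge V$.*

Theorem 1, Corollary 4.1 and Theorem 3 make up the main theorem.

We now compare constants. In place of $V$, Fan's (3.10) has $\sup_{x\in\Sigma,\,x\ne0}4Q(x)^2/\|x\|^2$, which is at most $V$ by the Cauchy–Schwarz inequality. In place of $K/16$, his Corollary 4.1 has

$$\xi_{p,q}=\frac1{4(q+1)^2}\sup_{c>0}c^{2\gamma}\,\Phi(-c/\sqrt8),$$

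where $\Phi$ is the standard normal distribution function. For $p>q+3/4$ that bound follows from Theorem 3, since $\sigma^{4\gamma}=o(\sigma^2)$. The remaining range is covered by

**Proposition 4.1:** *If $(q+1)/2<p\le q+3/4$, then $\xi_{p,q}<K/16$.*

**Table 4.1:** Limit of $\sqrt{\text{lower bound}/\text{upper bound}}$

| $(q,p)$ | (0, 0.55) | (0, 0.70) | (1, 1.60) | (2, 2.00) | (2, 2.50) | (2, 3.50) |
|---|---|---|---|---|---|---|
| Fan (1988) | 0.033 | 0.122 | 0.143 | 0.086 | 0.142 | 0.942 |
| (1.4) | 0.25 | 0.25 | 0.25 | 0.25 | 0.25 | 1 |

**Example:** The weights with $q=2k$ correspond to $\int_0^1[f^{(k)}(t)]^2dt$. The optimal root mean squared error has order $\sigma$ for $p\ge2k+3/4$, and order $\sigma^{2-2(4k+1)/(4p-1)}$ for $k+1/2<p<2k+3/4$. This agrees with Theorem 1 and Corollary 4.1 of Fan (1988). His abstract misprints the exponent and the lower endpoint.

## 5. Other loss functions

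Fan's Theorem 4 also bounds error probabilities, in terms of an inscribed cube. Suppose that

$$0<t\le\min_{j\le n}A_j,\qquad \sqrt n\,t^2\le c\,\sigma^2,\qquad M=t^2\sum_{j\le n}\lambda_j>0.\tag{5.1}$$

In the power case one takes $n=\lceil(c\sigma^2)^{-2/(4p-1)}\rceil$ and $t=n^{-p}$, so that $M\sim(c\sigma^2)^\gamma/(q+1)$.

Theorem 2 already shows that errors of order $M$ have probability bounded away from zero. Apply it to the cube $[-t,t]^n$. With $B=t^2\sum_{j\le n,\,j\notin S}\lambda_j$, the Cauchy–Schwarz inequality gives

$$U(S)\ge B^2+\frac{2(M-B)^2}{c^2}\ge\frac{2M^2}{c^2+2}.$$

On the cube $0\le Q\le M$. Clipping $T$ to $[0,M]$ therefore gives an estimator with risk at most $\varepsilon^2M^2+M^2P_x\{|T-Q(x)|\ge\varepsilon M\}$. Hence, for every $T$ and $\varepsilon>0$,

$$\sup_{x\in\Sigma}P_x\{|T-Q(x)|\ge\varepsilon M\}\ge\frac1{8c^2+16}-\varepsilon^2 .\tag{5.2}$$

Fan's particular constant at $\varepsilon=1/2$ is the limiting error probability of a best test, and (5.2) does not give it. For completeness we prove it in Section 6. That proof is a short form of the standard random sign argument, and we claim no novelty for it.

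**Theorem 4:** *Let (5.1) hold with $c$ fixed and $n\to\infty$ as $\sigma\to0$. Then*

$$\inf_T\sup_{x\in\Sigma}P_x\{|T-Q(x)|\ge M/2\}\ge\Phi(-c/\sqrt8)+o(1).$$

*Consequently, for every nondecreasing loss $l\ge0$,*

$$\inf_T\sup_{x\in\Sigma}E_x\,l\big(2|T-Q(x)|/M\big)\ge l(1)\,\Phi(-c/\sqrt8)+o(1).$$

The choice $l(u)=u^2$ gives Fan's bound (4.6).

## 6. Proofs

**Proof of Lemma 3.1**

For $x\in\mathbb R^n$,

$$g(x)=E_0\Big[T\exp\Big(\sigma^{-2}\sum_{j\le n}(x_jy_j-x_j^2/2)\Big)\Big].$$

For $x$ in a bounded set, the exponential and each of its $x$-derivatives are dominated by a function $C\exp(C\sum_{j\le n}|y_j|)$, which is square integrable. Since $E_0T^2\le r^2$, we may differentiate under the expectation. With $z_j=(y_j-x_j)/\sigma$, this gives

$$\sigma\,\partial_jg(x)=E_x[Tz_j],\qquad\sigma^2\,\partial_j^2g(x)=E_x[T(z_j^2-1)].$$

Under $P_x$, the $2n$ variables $z_j$ and $(z_j^2-1)/\sqrt2$ are centered and orthonormal. Apply Bessel's inequality to $T-g(x)$. ∎

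**Proof of Corollary 4.1**

Put $\beta=\mu^{-d}/d=\sigma^4\mu^{2p+q}$. Using $B^2\ge2\beta B-\beta^2$ on the first term of (2.2), we get for every $S$

$$U(S)\ge\sum_j\min\big(2\sigma^4j^{2q},\ 2\beta j^{q-2p}\big)-\beta^2 .$$

As $2p+q=s+d>0$, the first entry attains the minimum exactly when $j\le\mu$. The right side therefore equals $U(S_m)-(B_m-\beta)^2$, where $B_m=\sum_{j>m}j^{q-2p}\sim\beta$. By (2.3) this is $(K+o(1))\sigma^{4\gamma}$. Apply Theorem 2. ∎

**Proof of Proposition 4.1**

Here $0<\gamma\le1/2$. The bound $\Phi(-u)\le\frac12e^{-u^2/2}$ for $u\ge0$ gives

$$\sup_{c>0}c^{2\gamma}\Phi(-c/\sqrt8)\le\tfrac12(16\gamma/e)^\gamma .$$

Put $h=4p-1$, so that $s=(1-\gamma)h$ and $d=\gamma h/2$. By the weighted inequality of arithmetic and geometric means,

$$4(q+1)^2\ge s(s+2)\ge s\big[(1-\gamma)h+4\gamma\big]\ge(1-\gamma)\,h^{2-\gamma}4^\gamma .$$

Since $1/K=(1-\gamma)(\gamma h/2)^{2-\gamma}$, it follows that

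$$\frac{\xi_{p,q}}K\le\frac{\gamma^2}8\Big(\frac8e\Big)^\gamma\le\frac{\sqrt{8/e}}{32}<\frac1{16}.\qquad∎$$

**Proof of Theorem 4**

Rescale so that $\sigma=1$. By passing to subsequences and decreasing $c$, we may assume $\sqrt n\,t^2\to c\ge0$. Let $\bar P$ be the average of $P_x$ over the vertices of $[-t,t]^n$, at each of which $Q=M$. Its density with respect to $P_0$ is $L=\prod_{j\le n}e^{-t^2/2}\cosh(ty_j)$. For every $T$,

$$2\sup_{x\in\Sigma}P_x\{|T-Q(x)|\ge M/2\}\ge P_0\{T\ge M/2\}+\bar P\{T<M/2\}\ge E_0\min(1,L).$$

Since $(\log\cosh u)''=1-\tanh^2u\ge1-u^2$, we have $\log\cosh u\ge u^2/2-u^4/12$. Thus

$$\log L\ge\frac{t^2}2\sum_{j\le n}(y_j^2-1)-\frac{t^4}{12}\sum_{j\le n}y_j^4 .$$

Under $P_0$, the central limit theorem and the law of large numbers show that the right side converges in law to $Z\sim N(-c^2/4,\,c^2/2)$. Hence

$$\liminf E_0\min(1,L)\ge E\min(1,e^Z)=2\Phi(-c/\sqrt8).$$

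The second assertion follows from $l(u)\ge l(1)\mathbf 1_{\{u\ge1\}}$. ∎
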